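# Sharp Separation Thresholds for Clustering Short Data Sequences with Composite Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far apart composite distribution clusters must be when the data sequences are too short for their pairwise distances to be estimated. There are $M$ sequences, each generated by its own unknown distribution. Distances are at most $d_L$ within a cluster and at least $d_H$ between clusters. For total variation on $N$ letters, with $M\ge N$ polynomial in $N$ and $d_H\le 2/3$, we find two sharp thresholds. The sequence length needed to cluster all but a small fraction of the sequences drops from order $N/\log N$ to a constant at $d_H=3d_L$. The length needed to cluster all of them drops from order $N/\log N$ to order $\log N$ at $d_H=4d_L-2d_L^2$. Polynomial-time algorithms attain both thresholds without knowing the number of clusters. We then classify all bounded integral probability metrics: the critical values of $d_H/d_L$ for the two tasks are either $1$ and $1$, or $3$ and $4$.

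## I. Introduction

The aim of this paper is to find the separation that is necessary and sufficient for grouping many short data sequences by their generating distributions. We use the composite model of Wang, Li, Bucci, Liang, Chen and Varshney [1], in which the distributions in a cluster are close but need not be equal. They proved that k-medoids algorithms are exponentially consistent whenever $d_L<d_H$, provided that the distance between two sequences concentrates around the distance between their distributions. They verified this assumption for the Kolmogorov–Smirnov (KS) distance and the maximum mean discrepancy (MMD).

Other analyses of the problem also rest on estimating pairwise distances. These include the earlier work [2] on processes and the later results for linkage and sequential algorithms [3], [4]. Such estimates are expensive for strong metrics. Total variation (TV) on $N$ letters requires order $N/\log N$ samples from each sequence [5], and the Wasserstein distance requires a number exponential in the dimension. When the sequences are numerous and short, no pairwise distance can be estimated, although the pooled sample is large.

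We show that whether the number of sequences can compensate for their length is decided by the ratio $d_H/d_L$. Above ratio three, almost all sequences can be clustered once the *pooled* sample is large enough for the metric. Above ratio four, all of them can. Neither constant can be lowered for any bounded integral probability metric whose empirical distances fail to converge uniformly. For TV we locate both thresholds exactly. Between them, a constant length suffices to place 99% of the sequences, while placing the last one requires length $\Omega(N/\log N)$.

The closest work on large alphabets is by Kumar, Pote and Scarlett [6]. They treat clusters of identical distributions, that is, $d_L=0$, where these thresholds do not arise. Testing clusterability is studied in [7], and learning one distribution from heterogeneous batches in [8], [9].

A factor of three is also known to be optimal for selecting the closer of two *given* distributions [10], [11]. Aiyer et al. [12] proved a dichotomy for that problem over all bounded integral probability metrics, and Section V follows the form of their result. Our final assignment step is a selection problem of this kind. In clustering, however, the candidates must first be found, and a converse must hide the answer from all $M$ sequences jointly. Among our tools, the use of Grothendieck's inequality follows [13] and [9], Poisson moment matching follows [5] and [14], and Lemma A.5 adapts the blocking argument of James [15].

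Section II describes the model. Sections III and IV treat approximate and exact recovery, and Section V gives the classification of metrics. Complete proofs are in the Appendix.

## II. System Model and Preliminaries

### A. Clustering Problem

We observe independent sequences $\mathbf x_1,\dots,\mathbf x_M$, where $\mathbf x_i$ consists of $n$ i.i.d. samples from an unknown distribution $p_i$ on $\mathcal X$. The indices are partitioned into clusters $\mathcal C_1,\dots,\mathcal C_K$, each of size at least $\alpha M$, and

$$d(p_i,p_j)\le d_L\ \text{ within a cluster},\qquad d(p_i,p_j)\ge d_H\ \text{ between clusters}.$$

An algorithm knows $\alpha$ and $0<d_L<d_H\le1$. It does not know $K$.

*Exact recovery* means returning the true partition, and $P_e$ is the probability of failing to do so. *Approximate recovery* at level $\beta$ means returning a partition that coincides with the true one after at most $\beta M$ indices are deleted.

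Consider all instances in which the $p_i$ are supported on a common set of at most $N$ points. Let $n_{\rm ex}(M,N)$ and $n_{\rm ap}(M,N)$ be the least $n$ for which some algorithm achieves the respective goal with probability at least $3/4$ on each such instance. In statements about these two quantities, $\alpha\in(0,1/4]$ and $\beta\in(0,1/8)$ are fixed. Implied constants may depend on $d_L,d_H,\alpha,\beta$.

### B. Preliminaries of Integral Probability Metrics

Let $\mathcal F$ be a class of measurable functions from $\mathcal X$ to $[0,1]$. We take it countable to avoid measurability questions. Without loss of generality it is closed under $f\mapsto1-f$. For a signed measure $\mu$, write $\mu(f)=\int f\,d\mu$ and

$$\|\mu\|=\sup_{f\in\mathcal F}|\mu(f)|,\qquad d(p,q)=\|p-q\|.$$

We call $d$ a bounded integral probability metric (IPM). Up to scaling, examples are the KS distance, MMD with a bounded continuous kernel on $\mathbb R^D$, and the Wasserstein distance $W_1$ on a bounded subset of $\mathbb R^D$. By *TV* we mean the case where $\mathcal X=\{1,\dots,N\}$ and $\mathcal F$ consists of all indicators.

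The class $\mathcal F$ *shatters* $x_1,\dots,x_D$ *at scale* $\gamma$ if there are levels $r_j$ such that, for every sign vector $\sigma$, some $f\in\mathcal F$ satisfies $\sigma_j(f(x_j)-r_j)\ge\gamma/2$ for all $j$. The fat-shattering dimension $\mathrm{fat}_\gamma(\mathcal F)$ is the supremum of such $D$.

### C. Additional Notations

In the algorithms $n=2m$, and $\hat p_i$ is the empirical distribution of the first half of $\mathbf x_i$. With independent uniform signs $\sigma_{it}$, the Rademacher complexity of the pooled first halves is

$$\mathfrak R=\mathbb E\sup_{f\in\mathcal F}\frac1{mM}\sum_{i=1}^M\sum_{t=1}^m\sigma_{it}f(\mathbf x_i[t]).$$

If the common support has at most $N$ points, then $\mathfrak R\le\sqrt{N/(mM)}$ by Lemma A.1. Finally, define

$$\psi(x)=4x-2x^2.$$

On $[0,1]$ this function is increasing and $4$-Lipschitz. It equals $1$ at $\ell_0=1-1/\sqrt2$, and $\psi(x)\ge3x$ on $[0,\ell_0]$.

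## III. Approximate Recovery

A test function chosen after seeing the data can make two short sequences look far apart even when they have the same distribution. It cannot do this to many pairs at once. We therefore look for the largest set of pairs that no single test function separates by more than $d_L$, up to a small total excess. For $Z\in[0,1]^{M\times M}$, define the convex function

$$\Phi(Z)=\sup_{f\in\mathcal F}\frac1{M^2}\sum_{i,j}Z_{ij}\big(|\hat p_i(f)-\hat p_j(f)|-d_L\big)_+ .$$

**Algorithm 1: Approximate clustering with unknown $K$.**

*Input:* $\hat p_1,\dots,\hat p_M$ and a tolerance $\varepsilon$.

1. *Pair selection.* Maximize $\sum_{i,j}Z_{ij}$ over $Z\in[0,1]^{M\times M}$ subject to $\Phi(Z)\le2\varepsilon$.
2. *Medoid selection.* Put $r=\alpha M/4$. Call a row of $Z$ a *core* if at least $\alpha M/2$ rows are within $\ell_1$ distance $r$ of it. Greedily choose as medoids a maximal set of cores with pairwise distances greater than $4r$.
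3. *Assignment.* Assign each index $i$ to the medoid nearest to row $i$ in $\ell_1$.

**Theorem III.1.** *Let $d$ be any bounded IPM. Let $0<\gamma\le d_H-3d_L$, $0<\beta\le\alpha/4$ and $\varepsilon=\alpha^3\beta\gamma/168$. Suppose that*

$$\frac1{2\sqrt m}+4\mathfrak R\le\frac\varepsilon2. \tag{1}$$

*Then, with probability at least $1-e^{-nM\varepsilon^2/4}$, Algorithm 1 returns exactly $K$ clusters and misplaces at most $\beta M$ indices. In particular, $d_H>3d_L$ implies*

$$n_{\rm ap}(M,N)=O(1+N/M).$$

*For TV, the same guarantee is attained in time polynomial in $M,N,n$ and $1/\varepsilon$.*

*Outline of the proof.* A function that separates one member of $\mathcal C_k$ from one member of $\mathcal C_l$ by $d_H$ separates all such pairs by $d_H-2d_L>d_L$. Hence a feasible $Z$ has little weight between clusters, while the true cluster matrix is feasible. See Appendix B.1.

The next theorem shows that the constant three cannot be improved by any algorithm.

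**Theorem III.2.** *Consider TV with $d_H\le2/3$, $N$ large and $6\le M\le\exp(N^{1/6})$. If $d_H<3d_L$, then*

$$n_{\rm ap}(M,N)=\Omega\!\left(\frac N{\log(MN)}\right).$$

*Whatever the ratio $d_H/d_L$, we have $n_{\rm ap}(M,N)=\Omega(N/(M\log N))$. Both bounds hold even if $K=2$ is known.*

*Outline of the proof.* We place the mean distributions of three groups of sequences along a line. Individual deviations from these means decide which neighbor the middle group belongs with. Moment matching makes the deviations invisible. See Appendix B.2.

## IV. Exact Recovery

Algorithm 1 yields accurate cluster centroids. The distance from a short sequence to a centroid still cannot be estimated, so the final assignment uses one linear test for each pair of centroids. Set

$$\gamma=d_H-4d_L\ \text{ for a general IPM},\qquad \gamma=d_H-\psi(d_L)\ \text{ for TV}. \tag{2}$$

Assume $\gamma>0$ and put $\lambda=d_L+\gamma/8$. For distributions $a,b$, let

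$$\mathcal Q(a,b)=\{q:\ d(q,a)\le\lambda,\ d(q,b)\ge d_H-\lambda\}.$$

**Algorithm 2: Exact clustering with unknown $K$.**

1. *Initialization.* Run Algorithm 1 with $\varepsilon=\alpha^4\gamma^2/2688$.
2. *Center update.* Let $\hat a_k$ be the average of the $\hat p_i$ over the $k$-th returned cluster.
3. *Test selection.* For $k<l$, find $f_{kl}:\mathcal X\to[0,1]$ and $\theta_{kl}$ such that $q(f_{kl})\ge\theta_{kl}+\gamma/16$ on $\mathcal Q(\hat a_k,\hat a_l)$ and $q(f_{kl})\le\theta_{kl}-\gamma/16$ on $\mathcal Q(\hat a_l,\hat a_k)$.
4. *Cluster update.* For sequence $i$ and $k<l$, say that $k$ beats $l$ if the mean of $f_{kl}$ on the second half of $\mathbf x_i$ is at least $\theta_{kl}$. Otherwise $l$ beats $k$. Assign $i$ to the cluster that beats all others.

If a step cannot be completed, the output is arbitrary.

**Theorem IV.1.** *Suppose that $\gamma>0$ in (2), and that (1) holds with $\varepsilon=\alpha^4\gamma^2/2688$. Then Algorithm 2 satisfies*

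$$P_e\le e^{-nM\varepsilon^2/4}+MKe^{-n\gamma^2/256}.$$

*In particular, $n_{\rm ex}(M,N)=O(\log M+N/M)$. For TV, the algorithm can be implemented in polynomial time.*

*Outline of the proof.* Every distribution in cluster $k$ lies in $\mathcal Q(\hat a_k,\hat a_l)$. For a general IPM, the balls of radius $\lambda$ around two centroids are separated. For TV the balls may overlap, but the convex hulls of the two sets $\mathcal Q$ are still separated. See Appendix B.3.

Thus Algorithm 2 is exponentially consistent whenever $\mathfrak R\to0$. The error bound already applies once the pooled sample satisfies (1).

**Theorem IV.2.** *Consider TV with $d_H\le2/3$, $N$ large and $6\le M\le\exp(N^{1/6})$. If $d_H<4d_L-2d_L^2$, then*

$$n_{\rm ex}(M,N)=\Omega\!\left(\frac N{\log(MN)}\right),$$

*even if $K=2$ and the labels of all sequences but one are revealed. Without revealed labels, $n_{\rm ex}(M,N)=\Omega(\log M)$ for every ratio $d_H/d_L$.*

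*Outline of the proof.* The unlabeled sequence shares with its own cluster a random set of nearly missing letters. The other members compensate on those letters with rare large probabilities, which conceals the set. See Appendix B.4.

**Corollary IV.3.** *Consider TV with $d_H\le2/3$ and $M=\lceil N^a\rceil$ for a fixed $a\ge1$. The optimal sequence lengths are as follows.*

| Separation | $n_{\rm ap}$ | $n_{\rm ex}$ |
|---|---|---|
| $d_L<d_H<3d_L$ | $\Theta(N/\log N)$ | $\Theta(N/\log N)$ |
| $3d_L<d_H<4d_L-2d_L^2$ | $\Theta(1)$ | $\Theta(N/\log N)$ |
| $d_H>4d_L-2d_L^2$ | $\Theta(1)$ | $\Theta(\log N)$ |

*For $0<a<1$, the entries $\Theta(N/\log N)$ are unchanged. The other entries become $N^{1-a}$, up to a factor $O(\log N)$.*

*Proof.* Only the upper bound $O(N/\log N)$ remains to be shown. Valiant and Valiant [5] estimate the TV distance between two unknown distributions to any fixed accuracy from $O(N/\log N)$ samples, with failure probability smaller than any fixed power of $1/N$. Apply their estimator to all pairs and threshold at $(d_L+d_H)/2$. ∎

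## V. General Distance Metrics

### A. A Dichotomy

Fix a bounded IPM. Let $T_D=\{t\in\mathbb R^D:\sum_jt_j=0,\ \sum_j|t_j|=2\}$. Define $\rho\in[0,1]$ as the supremum of those $u\ge0$ such that, for every $D\ge2$, there are points $x_1,\dots,x_D$ with

$$\Big\|\sum_jt_j\delta_{x_j}\Big\|\ge u\qquad\text{for all }t\in T_D. \tag{3}$$

Constants in this subsection may also depend on $\mathcal F$.

**Theorem V.1.** *Every bounded IPM falls under one of the following cases.*

1. *$\mathrm{fat}_\gamma(\mathcal F)<\infty$ for all $\gamma>0$. Then, for all $d_L<d_H$, exact recovery is possible with $n=O(\log M)$, with no restriction on the supports.*
2. *$\mathrm{fat}_\gamma(\mathcal F)=\infty$ for some $\gamma>0$. Then $\rho>0$. For $d_H<2\rho/3$, $N$ large and $6\le M\le\exp(N^{1/7})$,*

$$d_H<3d_L\ \Longrightarrow\ n_{\rm ap}(M,N)=\Omega\big(N/\log(MN)\big),$$

$$d_H<4d_L-2d_L^2/\rho\ \Longrightarrow\ n_{\rm ex}(M,N)=\Omega\big(N/\log(MN)\big).$$

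*Outline of the proof.* In the first case empirical distances converge uniformly, as required in [1]. In the second case the metric contains almost isometric copies of $\rho$ times TV on every alphabet. See Appendix B.5.

Define the *critical ratio* $c_{\rm ap}$ as the infimum of those $c\ge1$ such that $n_{\rm ap}(M,M)=O(\log M)$ whenever $d_H>c\,d_L$. Define $c_{\rm ex}$ in the same way.

**Corollary V.2.** *For every bounded IPM, $(c_{\rm ap},c_{\rm ex})$ is either $(1,1)$ or $(3,4)$. The first alternative holds exactly when all fat-shattering dimensions are finite.*

*Proof.* Case 1 is immediate. In case 2, Theorems III.1 and IV.1 give $c_{\rm ap}\le3$ and $c_{\rm ex}\le4$. For any fixed ratio below $3$, respectively $4$, Theorem V.1 applies when $d_L$ is small enough and gives length $\Omega(M/\log M)$. ∎

### B. Examples

The following bounds use the TV converses, so we take $d_H\le2/3$ and $M$ in the range of Theorem IV.2.

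*Multivariate KS distance.* Lower orthants in $\mathbb R^D$ have VC dimension $D$, so $\mathfrak R=O(\sqrt{D/(nM)})$. Hence $n=O(\log M+D/M)$ suffices for exact recovery when $d_H>4d_L$. On the $D$ unit vectors this metric equals TV. Therefore $n=\Omega(D/\log(MD))$ is necessary when $d_H<\psi(d_L)$.

*Wasserstein distance.* Consider $W_1$ on $([0,1]^D,\ell_\infty)$. Rounding Lipschitz functions on a grid gives a uniform $u$-cover of size $\exp(C_u^D)$. Thus $\mathfrak R\le u+\sqrt{2C_u^D/(mM)}$. Take $M=\lceil C^D\rceil$, with $C$ large enough in terms of $\alpha,d_L,d_H$. If $d_H>4d_L$, then length $O(D)$ suffices for exact recovery, for arbitrary distributions. On the vertices of the cube $W_1$ equals TV, so length $\Omega(2^D/D)$ is necessary when $d_H<\psi(d_L)$.

## VI. Conclusion

Among bounded IPMs, the condition $d_L<d_H$ suffices for clustering short sequences exactly when all fat-shattering dimensions are finite. For every other such metric, the critical ratios are three for approximate recovery and four for exact recovery. Above these ratios, the complexity of the metric is paid for by the pooled sample.

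We have not determined the behavior on the threshold curves, or the exact recovery threshold for TV when $d_H>2/3$. A logarithmic gap remains above the thresholds when $M$ is much smaller than $N$. Polynomial running time is proved only for TV, and the numerical constants are not optimized.

## Appendix

### A. Technical Lemmas

We use the inequalities of Hoeffding and McDiarmid, symmetrization and the Rademacher contraction principle in their standard forms [17]. Write $\xi_i=\hat p_i-p_i$ and

$$\xi=\sup_{f\in\mathcal F}\frac1M\sum_i|\xi_i(f)|.$$

**Lemma A.1.** *Under (1), $P(\xi>\varepsilon)\le e^{-nM\varepsilon^2/4}$. If the common support has at most $N$ points, then $\mathfrak R\le\sqrt{N/(mM)}$.*

*Proof.* For fixed $f$ we have $\mathbb E|\xi_i(f)|\le1/(2\sqrt m)$. Symmetrization over $i$, followed by contraction, gives

$$\mathbb E\xi\le\frac1{2\sqrt m}+\frac2M\mathbb E\sup_f\sum_i\sigma_i|\xi_i(f)|\le\frac1{2\sqrt m}+\frac2M\mathbb E\sup_f\sum_i\sigma_i\xi_i(f).$$

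By Jensen's inequality, the last expectation does not decrease when $p_i$ is replaced by the empirical distribution of $m$ fresh samples $\mathbf x_i'[t]$. The processes $f\mapsto f(\mathbf x_i[t])-f(\mathbf x_i'[t])$ are independent and symmetric. We may therefore replace $\sigma_i$ by independent signs $\sigma_{it}$, and obtain

$$\mathbb E\xi\le\frac1{2\sqrt m}+4\mathfrak R\le\frac\varepsilon2.$$

Changing one sample changes $\xi$ by at most $1/(mM)$. McDiarmid's inequality gives $P(\xi>\varepsilon)\le e^{-mM\varepsilon^2/2}$.

For the second claim, let $N_x$ be the pooled count of the point $x$. Conditionally on the data, the expected supremum in the definition of $\mathfrak R$ is at most $\sum_x\sqrt{N_x}/(mM)\le\sqrt{N/(mM)}$. ∎

The next lemma produces the term $-2d_L^2$ in the threshold.

**Lemma A.2.** *Consider TV, and let $\lambda\in(0,1]$ satisfy $\psi(\lambda)<d_H\le1$. If $\mathcal Q(a,b)$ and $\mathcal Q(b,a)$ are nonempty, then a linear program of size polynomial in $N$ finds $f\in[0,1]^N$ with*

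$$q(f)-q'(f)\ge\frac{d_H-\psi(\lambda)}4\qquad\text{for all }q\in\mathcal Q(a,b),\ q'\in\mathcal Q(b,a),$$

*together with a threshold that leaves half of this margin on each side.*

*Proof.* Write $|u|=\sum_xu(x)$ for $u\ge0$. Let $\delta=d(a,b)$ and $\phi_{ab}=(a-b)_+/a$, with the convention $0/0=0$. Let $\mathcal K_{ab}$ be the polytope of all $a-u+v$ such that

$$0\le u\le a,\quad v\ge0,\quad |u|=|v|\le\lambda,\quad \delta+|u|-\langle u,\phi_{ab}\rangle\ge d_H-\lambda. \tag{4}$$

*Step 1: $\mathcal Q(a,b)\subset\mathcal K_{ab}$.* Given $q\in\mathcal Q(a,b)$, take $u=(a-q)_+$ and $v=(q-a)_+$. Since $u\phi_{ab}\le(a-b)_+$, we have pointwise

$$(b-q)_+\le(b-a+u)_+\le(b-a)_++u(1-\phi_{ab}).$$

Summing over the alphabet gives the last constraint in (4). The other constraints are immediate.

*Step 2: the polytopes are far apart.* Take $w=a-u+v\in\mathcal K_{ab}$ and $w'=b-u'+v'\in\mathcal K_{ba}$. Put $\tau=d(w,w')$ and $\ell=\lambda+\tau$. We claim that

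$$d_H\le\psi(\lambda)+4\tau. \tag{5}$$

Note that $\lambda<\ell_0$. If $\ell\ge\ell_0$, then (5) follows from $d_H\le\psi(\ell_0)$. So assume $\ell<\ell_0$. It now suffices to prove $d_H\le\psi(\ell)$.

Averaging the last constraint in (4) for $w$ and $w'$ gives

$$d_H\le\delta+2\ell-\tfrac12\big(\langle u,\phi_{ab}\rangle+\langle u',\phi_{ba}\rangle\big). \tag{6}$$

If $\delta\le\ell$, then $d_H\le3\ell\le\psi(\ell)$. Otherwise put $s=\delta-\ell>0$. We have $a-b\le u+z$, where $z=v'+(w-w')_+$ satisfies $|z|\le\ell$. Hence $\delta\le2\ell$, that is, $s\le\ell$.

On $S=\{a>b\}$ let $u_0=\min(u,a-b)$. Then $a-b-u_0\le z$ on $S$, so $\sum_Su_0\ge s$. Also $\phi_{ab}\ge u_0/(b+u_0)$ on $S$. By the Cauchy–Schwarz inequality,

$$\langle u,\phi_{ab}\rangle\ge\sum_S\frac{u_0^2}{b+u_0}\ge\frac{s^2}{b(S)+s}.$$

Symmetrically, $\langle u',\phi_{ba}\rangle\ge s^2/(a(S')+s)$ with $S'=\{b>a\}$. Since $b(S)+a(S')\le1-\delta$, the two inner products sum to at least $4s^2/(1-\delta+2s)$. Thus (6) yields

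$$d_H\le3\ell+h(s),\qquad h(s)=s-\frac{2s^2}{1-\ell+s}.$$

For $0\le s\le\ell$ we have $h'(s)=1-\psi(y)$, where $y=s/(1-\ell+s)\le\ell<\ell_0$. So $h$ is increasing there, and $d_H\le3\ell+h(\ell)=\psi(\ell)$. This proves (5).

*Step 3: the test.* By the minimax theorem,

$$\max_{f\in[0,1]^N}\ \min_{w\in\mathcal K_{ab},\,w'\in\mathcal K_{ba}}(w-w')(f)=\min_{w,w'}d(w,w').$$

Dualizing the inner minimum gives a linear program. The threshold is the midpoint of $\min_ww(f)$ and $\max_{w'}w'(f)$. ∎

The converses use a small random perturbation after which a Poisson count reveals almost nothing about the law of its intensity beyond the mean.

**Lemma A.3.** *Let $V\subset[0,\infty)$ be finite and let $\zeta>0$. There is $H>0$ such that, for every integer $L\ge1$, there are probability measures $\kappa_y$, $y\in V$, on $[0,HL^2]$ with the following properties.*

1. *$\int|z-y|\,\kappa_y(dz)\le\zeta$ for all $y\in V$.*
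2. *Let $Y,Y'$ be $V$-valued random variables with equal means. Draw $U\sim\kappa_Y$ and $U'\sim\kappa_{Y'}$, and put $\nu=1/(4eHL)$. Then the mixed Poisson laws $\mathrm{Poi}(\nu U)$ and $\mathrm{Poi}(\nu U')$ are within $2^{-L}$ in total variation.*

*Proof.* Let $R=\max V$ and $H>R$. Put $I=[0,HL^2]$ and $J=[H/4,HL^2]$. For a polynomial $G$ of degree at most $L$, Markov's polynomial inequality gives $\|G'\|_I\le(2/H)\|G\|_I$ in supremum norm. Hence $\|G\|_I\le\|G\|_J+\frac12\|G\|_I$, and so

$$|y\,(G(y)-G(0))|\le\frac{4R^2}H\|G\|_J\qquad(y\in V).$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi_y$ on $J$ with $|\chi_y|(J)\le4R^2/H$ and $\int G\,d\chi_y=y(G(y)-G(0))$ for all such $G$. Define

$$\pi_y(dz)=z^{-1}\chi_y(dz)-\Big(\int z^{-1}d\chi_y\Big)\delta_0(dz),\qquad \Pi=\sum_{y\in V}|\pi_y|,\qquad \kappa_y=\frac{\delta_y-\pi_y+\Pi}{1+\Pi(I)}.$$

Since $\pi_y(I)=0$ and $\pi_y\le\Pi$, each $\kappa_y$ is a probability measure. Moreover,

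$$\int|z-y|\,d\kappa_y\le2\int(z+R)\,d\Pi\le2|V|\Big(\frac{4R^2}H+\frac{32R^3}{H^2}\Big).$$

This proves property 1 for a large $H$ that does not depend on $L$.

Let $P$ be a polynomial of degree at most $L$, and write $P(z)=P(0)+zG(z)$. Then $\int P\,d\pi_y=\int G\,d\chi_y=P(y)-P(0)-yP'(0)$. Consequently

$$\int P\,d\kappa_y=\frac{P(0)+yP'(0)+\int P\,d\Pi}{1+\Pi(I)},$$

which is affine in $y$. So $U$ and $U'$ have the same first $L$ moments.

Now expand $\mathbb E[e^{-\nu U}(\nu U)^k/k!]$ in powers of $\nu U$, and use $\nu U\le L/(4e)$. The $\ell_1$ distance between the two mixed Poisson laws is at most

$$\sum_{l>L}\sum_{k+j=l}\frac{(L/(4e))^l}{k!\,j!}=\sum_{l>L}\frac{(L/(2e))^l}{l!}\le\sum_{l>L}2^{-l}=2^{-L}.\qquad∎$$

We next describe hard instances by *templates*. Let $(g,\omega)$ be uniform on $\{1,2,3,4\}\times[0,1]$. A template is a list of nonnegative simple functions $(s_i,t_i)_{i\le M}$ of $(g,\omega)$ with $\mathbb E(s_i+t_i)=1$. The function $t_i$ describes mass that sequence $i$ will place on its own sparse random set of letters. The distances of the template are

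$$\bar d_{ij}=1-\mathbb E\min(s_i,s_j),\qquad i\ne j.$$

Two templates *match* if both of the following hold:

- For $i<M$, the sum $s_i+t_i$ depends only on $g$ and is the same in both templates.
- The conditional mean $\mathbb E[s_M+t_M\mid g]$ is the same in both templates.

**Lemma A.4.** *Fix $\eta\in(0,1)$ and a finite family of nonnegative simple functions. There is $c>0$ such that the following holds for large $N$, for $2\le M\le\exp(N^{1/6})$ and for $n\le cN/\log(MN)$. Given two matching templates built from the family, one can associate with each a random tuple $(p_1,\dots,p_M)$ on $N$ letters such that:*

1. *each tuple satisfies $|d_{TV}(p_i,p_j)-\bar d_{ij}|\le\eta$ for all $i\ne j$, with the distances of its own template;*
2. *the two resulting laws of $(\mathbf x_1,\dots,\mathbf x_M)$ are within $1/4$ in total variation.*

*Proof.* *Construction.* Let $R\ge1$ bound the functions in the family. Put $\zeta=\eta/5$ and $\theta=\zeta/(3R)$. For each letter $x$, independently draw $(g_x,\omega_x)$ and Bernoulli$(\theta)$ variables $B_{1x},\dots,B_{Mx}$. Set

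$$Y_{ix}=s_i(g_x,\omega_x)+\theta^{-1}B_{ix}\,t_i(g_x,\omega_x).$$

These variables have mean one. They take values in a finite set $V$ that depends only on the family and on $\eta$. For $i\ne j$,

$$0\le\min(Y_{ix},Y_{jx})-\min(s_i,s_j)\le R\,(B_{ix}+B_{jx}+B_{ix}B_{jx}/\theta).$$

Hence $\frac12\mathbb E|Y_{ix}-Y_{jx}|=1-\mathbb E\min(Y_{ix},Y_{jx})$ is within $\zeta$ of $\bar d_{ij}$.

Apply Lemma A.3 with $L=\lceil\log_2(20MN)\rceil$. Given $Y$, draw $U_{ix}\sim\kappa_{Y_{ix}}$ independently. Let $\bar U_i=N^{-1}\sum_xU_{ix}$, and let $\mathcal E$ be the event that

$$|\bar U_i-1|\le2\zeta,\qquad\Big|\frac1{2N}\sum_x|U_{ix}-U_{jx}|-\bar d_{ij}\Big|\le3\zeta\qquad\text{for all }i\ne j.$$

The columns of $U$ are i.i.d., and $L=O(N^{1/6})$. Hoeffding's inequality gives

$$P(\mathcal E^c)\le2M^2\exp\big(-2N\zeta^2/(H^2L^4)\big)=o(1).$$

Define $p_i(x)=U_{ix}/(N\bar U_i)$, with $U$ conditioned on $\mathcal E$. Normalization moves the vector $U_{i\cdot}/N$ by at most $2\zeta$ in $\ell_1$. This proves claim 1.

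*Poisson counts.* Without conditioning on $\mathcal E$, draw counts $T_{ix}\sim\mathrm{Poi}(\nu U_{ix})$, independently given $U$. Fix a letter $x$. Given $(g_x,\omega_x)$, its $M$ counts are independent.

For $i<M$, the conditional mean of $Y_{ix}$ depends only on $g_x$ and is the same in both templates. By Lemma A.3, the conditional law of $T_{ix}$ is within $2^{-L}$ of a reference law $Q_{i,g_x}$, namely its law in the first template at $(g_x,0)$. Replace these $M-1$ conditional laws by the reference laws. This changes the law of the column by at most $(M-1)2^{-L}$ in each template.

After the replacement, the first $M-1$ counts are independent of $T_{Mx}$ given $g_x$. By matching and Lemma A.3, the two laws of $T_{Mx}$ given $g_x$ are within $2^{-L}$. So the two laws of a column are within $2M2^{-L}$. The two laws of the whole count matrix are therefore within $2MN2^{-L}\le1/10$.

*Fixed length.* Given $U$ in $\mathcal E$, row $i$ of $T$ is the histogram of a Poisson number of i.i.d. samples from $p_i$. That number has mean at least $\nu N/2$. Choose $c$ so that $n\le\nu N/4$. Then some row has fewer than $n$ samples with probability at most $Me^{-\nu N/16}=o(1)$.

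List the samples of each row in random order and keep the first $n$, padding with a fixed letter if necessary. This operation is the same for both templates. It reproduces each data law up to $o(1)$ in total variation, which proves claim 2. ∎

If no output is acceptable under both templates, Lemma A.4 forces every algorithm to fail with probability at least $3/8$ on some instance.

**Lemma A.5.** *Let $0<\eta<\rho$. There is an integer $B$ such that, for every $D\ge2$, there are distributions $\mu_1,\dots,\mu_D$, each supported on at most $B$ points, with*

$$(\rho-\eta)\,d_{TV}(p,q)\le d\Big(\sum_jp(j)\mu_j,\ \sum_jq(j)\mu_j\Big)\le(\rho+\eta)\,d_{TV}(p,q)$$

*for all distributions $p,q$ on $\{1,\dots,D\}$.*

*Proof.* By the definition of $\rho$, there is $B$ such that every $B$-tuple $(y_k)$ admits $t\in T_B$ with $\|\sum_kt_k\delta_{y_k}\|<\rho+\eta/2$. Fix a finite $\eta/2$-net of $T_B$ in $\ell_1$. Every $B$-tuple then admits a net point $t$ for which this norm is at most $\rho+\eta$.

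Take a very long tuple satisfying (3) with $u=\rho-\eta$. Color each of its increasing $B$-subtuples by such a net point. Ramsey's theorem gives a subtuple of length $BD$ whose increasing $B$-subtuples all have one color $t$. Name its points $x_{k,j}$, for $k\le B$ and $j\le D$, in lexicographic order. Set

$$\mu_j=\tfrac12\sum_k|t_k|\,\delta_{x_{k,j}}.$$

The coefficients of $\sum_j(p(j)-q(j))\mu_j$ sum to zero and have $\ell_1$ norm $2d_{TV}(p,q)$. So (3) gives the lower bound.

For the upper bound, fix $j\ne l$. Let $(y_k,z_k)=(x_{k,j},x_{k,l})$ if $t_k\ge0$, and let $(y_k,z_k)=(x_{k,l},x_{k,j})$ otherwise. Both $(y_k)$ and $(z_k)$ are increasing subtuples, and

$$\mu_j-\mu_l=\tfrac12\sum_kt_k\delta_{y_k}-\tfrac12\sum_kt_k\delta_{z_k}.$$

Thus $d(\mu_j,\mu_l)\le\rho+\eta$. Averaging over a maximal coupling of $p$ and $q$ completes the proof. ∎

### B. Proof of Main Results

#### 1) Proof of Theorem III.1

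By Lemma A.1, it suffices to prove success when $\xi\le\varepsilon$. Let $Z^*_{ij}$ be the indicator that $i$ and $j$ are in the same cluster. For such a pair,

$$\big(|\hat p_i(f)-\hat p_j(f)|-d_L\big)_+\le|\xi_i(f)|+|\xi_j(f)|.$$

So $\Phi(Z^*)\le2\varepsilon$. We will use only the following weaker properties of the computed matrix $Z\in[0,1]^{M\times M}$:

$$\Phi(Z)\le9\varepsilon,\qquad\sum_{i,j}Z_{ij}\ge\sum_{i,j}Z^*_{ij}-\varepsilon M^2. \tag{7}$$

*Pair selection.* Fix $k\ne l$ and $0<\gamma'<\gamma$. Choose $i_0\in\mathcal C_k$, $j_0\in\mathcal C_l$ and $f\in\mathcal F$ with $p_{i_0}(f)-p_{j_0}(f)\ge3d_L+\gamma'$. Then $p_i(f)-p_j(f)\ge d_L+\gamma'$ for all $(i,j)\in\mathcal C_k\times\mathcal C_l$. For these pairs,

$$\gamma'\le\big(|\hat p_i(f)-\hat p_j(f)|-d_L\big)_++|\xi_i(f)|+|\xi_j(f)|.$$

Multiply by $Z_{ij}$, sum, and let $\gamma'\uparrow\gamma$. Since the two clusters are disjoint,

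$$\gamma\sum_{\mathcal C_k\times\mathcal C_l}Z_{ij}\le M^2\Phi(Z)+M^2\xi\le10\varepsilon M^2.$$

As $K\le1/\alpha$, the total weight $W$ of $Z$ between clusters is at most $10\varepsilon M^2/(\alpha^2\gamma)$. Therefore

$$\sum_{i,j}|Z_{ij}-Z_{ij}^*|=2W+\sum_{i,j}Z^*_{ij}-\sum_{i,j}Z_{ij}\le\frac{21\varepsilon M^2}{\alpha^2\gamma}.$$

Call a row *good* if it is within $r/2=\alpha M/8$ of the corresponding row of $Z^*$. At most $168\varepsilon M/(\alpha^3\gamma)=\beta M\le\alpha M/4$ rows are not good.

*Medoids and assignment.* Each cluster has at least $3\alpha M/4$ good rows, pairwise within distance $r$. So every good row is a core. Conversely, every core is within $r$ of a good row, and hence within $3r/2$ of some indicator vector $\mathbf 1_{\mathcal C_k}$.

These indicator vectors are at least $8r$ apart. Cores attached to the same cluster are thus within $3r$ of each other, and cores attached to different clusters are at least $5r$ apart. It follows that exactly one medoid is chosen for each cluster. A good row is within $2r$ of its own medoid and at least $6r$ from the others, so it is assigned correctly.

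The bound on $n_{\rm ap}$ follows from Lemma A.1, after decreasing $\beta$ to $\alpha/4$ if necessary.

*Running time for TV.* Introduce vectors $Y_{ij}\in\mathbb R^N$. Let $A$ be the $M^2\times N$ matrix with rows $A_{ij}=Z_{ij}(\hat p_i-\hat p_j)-Y_{ij}$. Define

$$\|A\|_{\infty\to1}=\max_{g\in\{\pm1\}^N}\sum_{i,j}|A_{ij}(g)|,\qquad \|A\|_{\rm sdp}=\max\sum_{i,j,x}A_{ij}(x)\langle u_{ij},v_x\rangle,$$

where the second maximum is over unit vectors. The second norm is computable by semidefinite programming. Grothendieck's inequality (see [18]) gives

$$\|A\|_{\infty\to1}\le\|A\|_{\rm sdp}\le2\|A\|_{\infty\to1}.$$

Replace step 1 by the maximization of $\sum Z_{ij}$ subject to

$$Z\in[0,1]^{M\times M},\qquad\|Y_{ij}\|\le d_LZ_{ij},\qquad\|A\|_{\rm sdp}\le8\varepsilon M^2.$$

Here $\|Y_{ij}\|$ is the larger of the masses of the positive and negative parts of $Y_{ij}$. This is a bounded convex program of polynomial size.

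The choice $Z=Z^*$, $Y_{ij}=Z^*_{ij}(p_i-p_j)$ is feasible. Indeed, it gives $A_{ij}=Z^*_{ij}(\xi_i-\xi_j)$, and writing $g=2f-1$ shows that $\|A\|_{\infty\to1}\le4\xi M^2$.

At every feasible point, $Z_{ij}(|\hat p_i(f)-\hat p_j(f)|-d_L)_+\le|A_{ij}(f)|$, so $\Phi(Z)\le8\varepsilon$. Solving the program to inverse polynomial accuracy therefore gives (7). ∎

#### 2) Proof of Theorem III.2

Write $e_k=4\cdot\mathbf 1\{g=k\}$, so that $\mathbb Ee_k=1$. Split the indices into groups $G_1,G_2,G_3$, each of size at least $M/4$. Choose $\lambda$ with $d_H/3<\lambda<\min(d_L,1/3)$. The first template is as follows.

| Group | $s_i$ | $t_i$ |
|---|---|---|
| $G_1$ | $\lambda e_1+(1-2\lambda)e_3$ | $\lambda e_1$ |
| $G_2$ | $\lambda e_1+(1-2\lambda)e_3$ | $\lambda e_2$ |
| $G_3$ | $2\lambda e_2+(1-3\lambda)e_3$ | $\lambda e_3$ |

Its distances equal $\lambda$ inside $G_1\cup G_2$ and inside $G_3$. They equal $3\lambda$ between these two sets.

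The second template is obtained by exchanging the roles of $G_1$ and $G_3$ and exchanging $e_1$ with $e_2$. In both templates, $s_i+t_i-(1-2\lambda)e_3$ equals $2\lambda e_1$ on $G_1$, $\lambda(e_1+e_2)$ on $G_2$, and $2\lambda e_2$ on $G_3$. So the templates match.

For small $\eta$, Lemma A.4 gives valid instances with partitions $\{G_1\cup G_2,G_3\}$ and $\{G_1,G_2\cup G_3\}$. Deleting at most $2\beta M<M/4$ indices leaves a member of every group. Hence no output is an approximate recovery of both partitions. This proves the first bound.

For the second bound, apply Lemma A.4 with three rows of length $nM$. Use the matching templates

$$\big((1,0),(1,0),(0,1)\big)\quad\text{and}\quad\big((0,1),(1,0),(1,0)\big).$$

Their distances are $0$ or $1$. Cut row $k$ into sequences of length $n$ for the group $G_k$. This gives valid instances with the same two partitions, and the lemma applies whenever $nM\le cN/\log(3N)$. ∎

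#### 3) Proof of Theorem IV.1

In both cases of (2) we have $\gamma\le d_H-3d_L$. The tolerance in Algorithm 2 is that of Theorem III.1 with $\beta=\alpha\gamma/16$. Assume $\xi\le\varepsilon$, so that step 1 succeeds. Denote its clusters by $\hat{\mathcal C}_k$. Each has at least $3\alpha M/4$ members.

Let $a_k$ be the average of the $p_i$ over $\hat{\mathcal C}_k\cap\mathcal C_k$. Then

$$d(\hat a_k,a_k)\le\frac{M\xi+|\hat{\mathcal C}_k\setminus\mathcal C_k|}{|\hat{\mathcal C}_k|}\le\frac{4(\varepsilon+\beta)}{3\alpha}\le\frac{2\beta}\alpha=\frac\gamma8.$$

By convexity, $d(p_i,\hat a_k)\le\lambda$ for every $i\in\mathcal C_k$, including the indices misplaced in step 1. For $l\ne k$, the triangle inequality through a member of $\mathcal C_l$ gives $d(p_i,\hat a_l)\ge d_H-\lambda$. Thus $p_i\in\mathcal Q(\hat a_k,\hat a_l)$.

We now construct the tests of step 3.

- For a general IPM, $d(\hat a_k,\hat a_l)\ge d_H-2\lambda$. Choose $f_{kl}\in\mathcal F$ with $(\hat a_k-\hat a_l)(f_{kl})\ge d_H-2\lambda-\gamma/8$, and let $\theta_{kl}$ be the midpoint of the two means. The two sets $\mathcal Q$ are then separated by at least $d_H-4\lambda-\gamma/8=3\gamma/8$.
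- For TV, Lemma A.2 gives in polynomial time a separation of at least $(d_H-\psi(\lambda))/4\ge(\gamma-\gamma/2)/4=\gamma/8$.

The second halves of the sequences are independent of these tests. By Hoeffding's inequality, the true cluster of a given sequence loses a given comparison with probability at most $e^{-2m(\gamma/16)^2}=e^{-n\gamma^2/256}$. A union bound and Lemma A.1 complete the proof. ∎

#### 4) Proof of Theorem IV.2

Since $\psi(0.19)>2/3$, we can choose $0<\lambda<\min(d_L,0.19)$ with $\psi(\lambda)>d_H$. Split the first $M-1$ indices into groups $G_1,G_2$, each of size at least $M/4$. With $e_k$ as above, put

$$a=\tfrac12e_1+(\tfrac12-\lambda)e_2+\lambda e_3,\qquad b=(\tfrac12-\lambda)e_1+\tfrac12e_2+\lambda e_4,\qquad h=\mathbf 1\{\omega\le2\lambda\}.$$

The first template is as follows.

| Indices | $s_i$ | $t_i$ |
|---|---|---|
| $G_1$ | $a-\frac12he_1$ | $\frac12he_1$ |
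| $M$ | $a-\frac12he_1$ | $\lambda e_4$ |
| $G_2$ | $b-\frac\lambda{1-2\lambda}(1-h)e_1$ | $\frac\lambda{1-2\lambda}(1-h)e_1$ |

All entries are nonnegative, because $2\lambda\le(1-2\lambda)^2$ for $\lambda\le0.19$. Each $t_i$ has mean $\lambda$. So the distances inside $G_1\cup\{M\}$ and inside $G_2$ equal $\lambda$.

Between these two sets, only the events $\{g=1,h=0\}$ and $\{g=2\}$ contribute to the overlap. Thus

$$\mathbb E\min(s_i,s_j)=\big[(1-2\lambda)(\tfrac12-\lambda)-\lambda\big]+(\tfrac12-\lambda)=1-\psi(\lambda),$$

and the distances between the sets equal $\psi(\lambda)$.

The second template is obtained by exchanging the roles of $G_1$ and $G_2$, exchanging $e_1$ with $e_2$, and exchanging $e_3$ with $e_4$. In both templates, $s_i+t_i$ equals $a$ on $G_1$ and $b$ on $G_2$. In both,

$$\mathbb E[s_M+t_M\mid g]=(\tfrac12-\lambda)(e_1+e_2)+\lambda(e_3+e_4).$$

The templates therefore match. Their partitions differ only in the label of index $M$. Lemma A.4 with small $\eta$ proves the first bound.

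For the second bound, let $q_0=(5/6,1/6)$ and $q_1=(1/6,5/6)$, whose distance is $2/3\ge d_H$. Assign $\lceil M/4\rceil$ fixed indices to each distribution. Give the remaining indices, at least $M/2-2$ in number, independent uniform labels. The Bayes rule treats these labels separately. It errs on each with probability

$$\tfrac12\sum\min(q_0^{\otimes n},q_1^{\otimes n})\ge\tfrac12\,3^{-n}.$$

Exact recovery thus has probability at most $(1-\frac123^{-n})^{M/2-2}$, which forces $n=\Omega(\log M)$. ∎

#### 5) Proof of Theorem V.1

*Case 1.* Alon et al. [16] proved that a $[0,1]$-valued class with finite fat-shattering dimension at every scale is uniformly Glivenko–Cantelli. In particular, $\sup_p\mathbb E\,d(\tilde p,p)\to0$, where $\tilde p$ is the empirical distribution of $n$ samples from $p$.

Put $\Delta=d_H-d_L$. For $n\ge n_0(\mathcal F,\Delta)$, this expectation is at most $\Delta/10$. McDiarmid's inequality then gives $P(d(\tilde p,p)>\Delta/5)\le e^{-n\Delta^2/50}$. Thresholding the empirical pairwise distances at $(d_L+d_H)/2$ achieves $P_e\le Me^{-n\Delta^2/50}$.

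*Case 2.* Suppose that $x_1,\dots,x_D$ are shattered at scale $\gamma$, and let $t\in T_D$. Choose $f^+$ and $f^-$ realizing the sign pattern of $t$ and its opposite. Then $\sum_jt_j(f^+-f^-)(x_j)\ge2\gamma$, so (3) holds with $u=\gamma$. Since $D$ is arbitrary, $\rho\ge\gamma>0$.

For small $\eta>0$, set $d_L'=d_L/(\rho+\eta)$ and $d_H'=d_H/(\rho-\eta)$. The strict inequalities in the theorem allow us to choose $\eta$ so that $d_H'\le2/3$, and so that $d_H'<3d_L'$ or $d_H'<\psi(d_L')$, respectively.

Apply Lemma A.5 with $D=\lfloor N/B\rfloor$. Take any TV instance on $D$ letters with parameters $(d_L',d_H')$, and replace every observed letter $j$ by an independent draw from $\mu_j$. The result is an instance for $d$ with parameters $(d_L,d_H)$. It has the same partition and is supported on at most $N$ points.

An algorithm for $d$ therefore yields a TV algorithm with the same sequence length and the same error guarantee. For large $N$ we have $\exp(N^{1/7})\le\exp(D^{1/6})$, and $B$ does not depend on $N$. Theorems III.2 and IV.2 give the two bounds. ∎
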